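\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Va}{\mathcal V_{\rm abs}}
\newcommand{\Vt}{\mathcal V_{\rm trs}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Schr\"odinger's bridges with first-arrival marginals\\ on finite graphs: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk on a finite directed graph is to be steered, over a finite horizon and from a given initial distribution, so that its first arrivals at absorbing vertices have prescribed probabilities. The cost is the relative entropy to a Markov prior. Eldesoukey and Georgiou identified the optimal law as a Markov chain whose kernel is a diagonal scaling of the prior kernel, computed by a Sinkhorn-type iteration. We give a short, self-contained proof, convergence of the iteration included, built on a telescoping product and the inequality $\log u\le u-1$. For all feasible data, the Markov laws produced by the iteration converge to the unique optimum. The scalings themselves exist, and can be obtained as limits of the iteration, exactly when some feasible law charges every prior path that is not excluded by a zero of the prescribed marginals. This condition is missing from the original statement. When it fails, the scaling formula holds after deleting the transitions that no feasible law uses.
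\end{abstract}

\section{Introduction}\label{sec:intro}

Schr\"odinger's bridge problem \cite{Sch} asks for the law on paths that is closest to a prior, in relative entropy, among those with given marginals at two fixed times. For Markov chains, under positivity assumptions, Pavon and Ticozzi \cite{PT} obtained the solution as a Doob transform of the prior by a space-time harmonic function.

Eldesoukey and Georgiou \cite{EG} replaced the final marginal by the distribution of the time and place of absorption. Their central result \cite[Thm.~5.1]{EG} is that a certain rescaling of the prior kernel generates the unique optimal law. The proof has five stages. A static problem is solved with Lagrange multipliers; convergence of a Sinkhorn-type iteration is referred to contraction in the Hilbert metric; the static solution is factored into stochastic matrices; the resulting law is shown to have the pinned bridges of the prior; and the relative entropy is disintegrated. Later treatments of killed diffusions \cite{EMG} and killed chains \cite[App.~B]{KM} also pass through a static coupling.

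A second route, which tolerates zeros in the prior, can be assembled from general theory. Csisz\'ar's results \cite{Cs,CS} give the existence of the minimizer, a Pythagorean identity, its product form and, with Pinsker's inequality, the convergence of alternating entropic projections. The Markov property then follows from a Doob transform, or by the methods of \cite{BL}. This route needs some adaptation, since the iteration of \cite{EG} does not rescale the surviving mass and so differs from the usual two-marginal iteration.

In the present work, we read the whole result off the iteration. One backward recursion attaches a Markov law to \emph{every} iterate. One identity compares that law with every feasible law, and one estimate shows that its marginals approach the data. A single passage to the limit then yields existence, uniqueness, optimality, the Markov property and convergence together. We use no multipliers, static minimization, pinned bridges, projection theorem or contraction theorem. The argument also shows when the scalings exist, which feasibility alone does not guarantee.

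The ingredients have precedents, although no result cited here is used in the proofs. The backward recursion is a stopped form of the transform in \cite{PT} and a discrete form of \cite[Eq.~(9b)]{EMG}. Tracking the divergence between a fixed feasible law and the iterates is the idea of Csisz\'ar's proof \cite{Cs}; see \cite{CK} for a quantitative version. Linearizing the logarithm of a normalizing factor is the device behind Hunter's algorithms \cite{Hu}, which are related to Sinkhorn's in \cite{QGGU}. Our invariant boxes are the balls of Thompson's metric \cite{LN}. For matrices, the distinction between exact and approximate scalability, and the deletion of unused entries, are well known \cite{Pu,BrL,BV}. Our contribution is the shorter argument, along with the correction to the statement.

Section~\ref{sec:martingale} shows by example why a correction is needed, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:transport} adds transportation costs, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions} closes the paper.

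\section{De Moivre's Martingale at the Edge of Feasibility}\label{sec:martingale}

Consider the betting game of \cite{EG}. Initial wealth is uniform on $\{1,2,3,4\}$, each round changes it by $\pm1$ with equal prior probabilities, and play stops at $0$ (ruin) or $5$ (win). Suppose that we watch a single round and record
\[
\hat\nu^{\rm ruin}=1/4,\qquad \hat\nu^{\rm win}=1/8 .
\]
These data are feasible: every player with one token loses, and the others play fairly. However, multiplying the prior probability of ruin by a finite factor $\lambda$ and renormalizing the rows ruins a fraction $\frac14\cdot\frac{\lambda}{1+\lambda}<\frac14$ of the players. The Sinkhorn iteration becomes $\lambda\mapsto\lambda+1$ and diverges.

Thus the scalings asserted in \cite[Prop.~5.1]{EG}, and used in \cite[Thm.~5.1]{EG}, need not exist for feasible data. The transition probability $\lambda/(1+\lambda)$ nevertheless tends to the correct value $1$. For this reason we take limits of laws first and of scalings afterwards.

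\section{Notation and Rudiments on Relative Entropy}\label{sec:notation}

The finite vertex set $\mathcal V$ is the disjoint union of the absorbing vertices $\Va$ and the transient vertices $\Vt$. Paths are $\mathbf x=(x_0,\dots,x_t)\in\mathcal V^{t+1}$, with coordinates $X_0,\dots,X_t$. Put $\cY=\{1,\dots,t\}\times\Va$. The \emph{outcome} of a path that starts in $\Vt$ is $Y=(\tau,j)\in\cY$ if it first enters $\Va$ at time $\tau$ and vertex $j$, and $Y=\infty$ if it never enters $\Va$. Inequalities between vectors, the product $\odot$ and the quotient $\oslash$ are entrywise, with $0/0=0$. The vector of ones is $\one$.

For a probability law $P$ and a nonnegative measure $R$ on a finite set, let
\[
\D(P\|R)=\sum_{\mathbf x:\,P(\mathbf x)>0}P(\mathbf x)\log\frac{P(\mathbf x)}{R(\mathbf x)} .
\]
This is finite exactly when $P\ll R$, and it is continuous in $R$ as a map into $(-\infty,\infty]$. Taking $u=\sqrt{b/a}$ in $\log u\le u-1$ gives
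\begin{equation}\label{eq:scalar}
a\log\frac ab-a+b\ \ge\ \big(\sqrt a-\sqrt b\big)^2
\end{equation}
for $a,b>0$. The same holds for $a=0\le b$, with the first term read as $0$. Summing \eqref{eq:scalar} shows that $\D(P\|R)\ge0$ when $R$ is a probability law, with equality only for $P=R$.

\section{Rescaled Kernels \& Spatio-Temporal Control}\label{sec:main}

\subsection{Problem Formulation}

The prior is
\begin{equation}\label{eq:prior}
Q(\mathbf x)=\mu_0(x_0)\prod_{\tau=1}^t\Pi_\tau(x_{\tau-1},x_\tau),
\qquad
\Pi_\tau=\begin{bmatrix}I&\mathbf 0\\ B_\tau&A_\tau\end{bmatrix},
\end{equation}
with the absorbing vertices listed first. In \cite{EG} the matrices $\Pi_\tau$ are stochastic. We need only that $\mu_0$, $A_\tau$ and $B_\tau$ be nonnegative.

\begin{problem}\label{prob:main}
Given a probability vector $\hat\mu$ on $\Vt$ and a nonnegative vector $\hat\nu$ on $\cY$ of total mass at most $1$, minimize $\D(P\|Q)$ over the probability laws $P\ll Q$ with
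\[
P(X_0=x)=\hat\mu(x)\quad(x\in\Vt),\qquad P(Y=y)=\hat\nu(y)\quad(y\in\cY).
\]
\end{problem}

Such laws are called \emph{feasible}, and \emph{we assume throughout that one exists}. We do not require them to be Markov. Since the minimizer will be Markov, it also solves \cite[Problem~5.1]{EG}, where that requirement is imposed.

Let $\Omega$ be the set of prior paths that are not excluded by a zero of the data:
\[
\Omega=\{\mathbf x:\ Q(\mathbf x)>0,\ \ \hat\mu(x_0)>0,\ \text{ and either } Y=\infty \text{ or } \hat\nu(Y)>0\}.
\]
Every feasible law is carried by $\Omega$. Hence each $x$ with $\hat\mu(x)>0$ is the start of a path in $\Omega$, and each $y$ with $\hat\nu(y)>0$ is the outcome of one. Sums weighted by $\hat\mu$ or $\hat\nu$ run over their supports.

\subsection{Building the Bridge I: From Weights to Markov Kernels}

A \emph{weight} is a nonnegative vector $\Lambda$ on $\cY$ that is positive wherever $\hat\nu$ is. We write $\Lambda_\tau(j)=\Lambda(\tau,j)$ and always set $\Lambda(\infty)=1$. Given a weight, define vectors on $\Vt$ by
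\begin{equation}\label{eq:back}
h_t=\one,\qquad h_{\tau-1}=B_\tau\Lambda_\tau+A_\tau h_\tau\quad(\tau=t,\dots,1).
\end{equation}
In particular,
\begin{equation}\label{eq:h0}
h_0=\cB\Lambda+\cA\one,\quad\text{where}\quad
\cB=[B_1,\ A_1B_2,\ \dots,\ A_1\cdots A_{t-1}B_t],\quad \cA=A_1\cdots A_t .
\end{equation}
Both $\mu_0$ and $h_0$ are positive on the support of $\hat\mu$, because each of its points starts a path in $\Omega$.

Let $P_\Lambda$ be the Markov law with initial distribution $\hat\mu$ and kernel of the form \eqref{eq:prior} with blocks
\begin{equation}\label{eq:kernel}
B^\Lambda_\tau(x,j)=\frac{B_\tau(x,j)\,\Lambda_\tau(j)}{h_{\tau-1}(x)},\qquad
A^\Lambda_\tau(x,z)=\frac{A_\tau(x,z)\,h_\tau(z)}{h_{\tau-1}(x)} .
\end{equation}
The rows sum to one by \eqref{eq:back}. The chain starts where $h_0>0$ and at time $\tau$ enters only transient vertices where $h_\tau>0$. Rows with $h_{\tau-1}(x)=0$ are therefore never used, and we fill them with arbitrary probability vectors.

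Formula \eqref{eq:kernel} is the kernel of \cite[Sec.~V-C]{EG}. Indeed, unrolling \eqref{eq:back} shows that the row sums called $D_\tau$ there are our $h_\tau$ for $\tau\ge1$, while $D_0=\one\oslash h_0$.

\begin{proposition}\label{prop:identity}
For every weight $\Lambda$ and every path with $\hat\mu(x_0)>0$,
\begin{equation}\label{eq:density}
P_\Lambda(\mathbf x)=Q(\mathbf x)\,\frac{\hat\mu(x_0)}{\mu_0(x_0)h_0(x_0)}\,\Lambda(Y).
\end{equation}
Consequently, every feasible law $P$ satisfies
\begin{equation}\label{eq:identity}
\D(P\|Q)=\D(P\|P_\Lambda)+c(\Lambda),
\end{equation}
where
\[
c(\Lambda)=\sum_y\hat\nu(y)\log\Lambda(y)+\sum_x\hat\mu(x)\log\frac{\hat\mu(x)}{\mu_0(x)h_0(x)}
\]
does not depend on $P$.
\end{proposition}

\begin{proof}
If either side of \eqref{eq:density} is positive, then $h_\tau(x_\tau)>0$ at every transient vertex of the path. For the left side this was just noted, and for the right side it follows from \eqref{eq:back} by backward induction. Multiply the entries \eqref{eq:kernel} along the path. The intermediate factors $h_\tau(x_\tau)$ cancel and leave $\Lambda(Y)/h_0(x_0)$, which proves \eqref{eq:density}. Averaging $\log(P_\Lambda/Q)$ under $P$ gives $c(\Lambda)$, which is \eqref{eq:identity}.
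\end{proof}

By \eqref{eq:identity}, \emph{if $P_\Lambda$ is feasible, then it is the unique minimizer}. This is already \cite[Thm.~5.1]{EG} whenever the scalings in its statement exist. It remains to match the marginals.

\subsection{Building the Bridge II: Matching the Marginals}

Summing \eqref{eq:density} over the paths with outcome $y$ shows that the first-arrival marginal $\nu_\Lambda(y)=P_\Lambda(Y=y)$, $y\in\cY$, is
\[
\nu_\Lambda=\Lambda\odot g,\qquad\text{where}\quad g=\cB^\intercal(\hat\mu\oslash h_0).
\]
The vector $g$ is positive on the support of $\hat\nu$, because each of its points is the outcome of a path in $\Omega$. Hence
\begin{equation}\label{eq:sinkhorn}
S(\Lambda)=\hat\nu\oslash g=\hat\nu\oslash\Big(\cB^\intercal\big(\hat\mu\oslash(\cB\Lambda+\cA\one)\big)\Big)
\end{equation}
is again a weight. The iteration of \cite[Eq.~(14)]{EG} is
\[
\Lambda^{(1)}=\one,\qquad \Lambda^{(k+1)}=S(\Lambda^{(k)}),\qquad D_0^{(k)}=\one\oslash(\cB\Lambda^{(k)}+\cA\one),
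\]
where $D_0^{(k)}$ is needed only on the support of $\hat\mu$.

\begin{proposition}\label{prop:gain}
For every weight $\Lambda$,
\[
c(S(\Lambda))-c(\Lambda)\ \ge\ \sum_{y\in\cY}\Big(\sqrt{\hat\nu(y)}-\sqrt{\nu_\Lambda(y)}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Let $\Lambda'=S(\Lambda)$ and $h_0'=\cB\Lambda'+\cA\one$. By $\log u\le u-1$,
\[
\sum_x\hat\mu\log\frac{h_0'}{h_0}\ \le\ \sum_x\hat\mu\,\frac{h_0'-h_0}{h_0}
\ =\ g^\intercal(\Lambda'-\Lambda)\ =\ \sum_{y\in\cY}(\hat\nu-\nu_\Lambda).
\]
Since $\Lambda'/\Lambda=\hat\nu/\nu_\Lambda$ on the support of $\hat\nu$, it follows that
\[
c(\Lambda')-c(\Lambda)\ \ge\ \sum_{y\in\cY}\Big(\hat\nu\log\frac{\hat\nu}{\nu_\Lambda}-\hat\nu+\nu_\Lambda\Big).
\]
Now apply \eqref{eq:scalar}.
\end{proof}

\subsection{Optimality of the Limiting Law}

\begin{theorem}\label{thm:main}
Assume that Problem~\ref{prob:main} is feasible, and write $P_k=P_{\Lambda^{(k)}}$.
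\begin{enumerate}
\item[(i)] The problem has a unique solution $P^\star$. It is Markov, and $P_k\to P^\star$. Moreover, $P^\star=P_\Lambda$ for every weight $\Lambda$ with $\nu_\Lambda=\hat\nu$.
\item[(ii)] Suppose that some feasible law is positive on all of $\Omega$. Then $\Lambda^{(k)}$ converges to a weight $\Lambda^\star$, $D_0^{(k)}$ has a finite positive limit on the support of $\hat\mu$, and $P^\star$ has the kernel \eqref{eq:kernel} with $\Lambda=\Lambda^\star$.
\item[(iii)] Otherwise, no weight has $\nu_\Lambda=\hat\nu$. In this case, set to zero each entry of $A_\tau$ and $B_\tau$ whose transition no feasible law uses at time $\tau$. This changes neither the feasible laws nor their costs, and (ii) applies to the new prior.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $c(\Lambda^{(k)})$ is nondecreasing by Proposition~\ref{prop:gain}, and by \eqref{eq:identity} it is bounded by the cost of any feasible law. It therefore has a finite limit $c^\star$. Its increments tend to zero, so $\nu_{\Lambda^{(k)}}\to\hat\nu$ by Proposition~\ref{prop:gain}.

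Let $P^\star$ be any limit point of $(P_k)$ in the compact set of probability laws. Each $P_k$ starts from $\hat\mu$ and satisfies $P_k\ll Q$, so $P^\star$ is feasible. It is Markov, because the stochastic matrices that generate $P_k$ converge along a further subsequence. Passing to the limit in \eqref{eq:identity} gives
\begin{equation}\label{eq:limit}
\D(P\|Q)=\D(P\|P^\star)+c^\star\qquad\text{for every feasible }P.
\end{equation}
Thus $P^\star$ is the unique minimizer. In particular there is only one limit point, and $P_k\to P^\star$. The last assertion was noted after Proposition~\ref{prop:identity}.

(ii) By \eqref{eq:limit}, every feasible $P$ satisfies $P\ll P^\star$, so $P^\star>0$ on $\Omega$. By \eqref{eq:density}, the functions $\log(P_k/Q)$ on $\Omega$ have the form $a(X_0)+b(Y)$ with $b(\infty)=0$. Such functions form a linear, hence closed, subspace of $\mathbb R^\Omega$. Therefore $\log(P^\star/Q)=a(X_0)+b(Y)$ for some such $a,b$. Let $\bar\Lambda=e^b$ on the support of $\hat\nu$ and $\bar\Lambda=0$ elsewhere on $\cY$. The laws $P_{\bar\Lambda}$ and $P^\star$ have support $\Omega$ and the same initial distribution, and their ratio depends only on $X_0$. Hence they are equal, and so $S(\bar\Lambda)=\bar\Lambda$.

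By inspection of \eqref{eq:sinkhorn}, $S$ preserves order and $S(\theta\Lambda)\le\theta S(\Lambda)$ for $\theta\ge1$. Equivalently, $S(\theta^{-1}\Lambda)\ge\theta^{-1}S(\Lambda)$. Thus $S$ maps each box
\[
\{\Lambda:\ \theta^{-1}\bar\Lambda\le\Lambda\le\theta\bar\Lambda\},\qquad\theta>1,
\]
into itself, and the same holds around any other fixed point. For $k\ge2$, the vectors $\Lambda^{(k)}$ and $\bar\Lambda$ have the same support. One such box therefore contains $\Lambda^{(2)}$, all later iterates, and a limit point $\Lambda^\star$ of them. By \eqref{eq:density} and (i), $P_{\Lambda^\star}=P^\star$, so $\Lambda^\star$ is also a fixed point. The iterates enter every box around $\Lambda^\star$ and never leave it. Hence $\Lambda^{(k)}\to\Lambda^\star$, and $D_0^{(k)}$ converges by continuity.

(iii) By \eqref{eq:density}, every $P_\Lambda$ is positive on $\Omega$, so none is feasible. The deletion only sets $Q$ to zero on paths that no feasible law charges, so the feasible laws and their costs are unchanged. By \eqref{eq:limit}, $P^\star$ uses every transition that some feasible law uses. Being Markov, it charges every path that starts in the support of $\hat\mu$ and has positive mass under the new prior. This gives the hypothesis of (ii).
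\end{proof}

\begin{remark}
The optimal policy can be computed without knowing which of (ii) and (iii) applies. If $P^\star(X_{\tau-1}=x)>0$, then for large $k$ the row $x$ of \eqref{eq:kernel} at $\Lambda^{(k)}$ is $P_k(X_\tau=\cdot\mid X_{\tau-1}=x)$. By (i), it converges to the corresponding transition probabilities of $P^\star$.
\end{remark}

\section{Transport Costs on Graphs}\label{sec:transport}

Let $U(\mathbf x)=\sum_\tau U_\tau(x_{\tau-1},x_\tau)$ be a sum of finite edge costs, and let $\beta>0$. The regularized problem of \cite[Sec.~VI]{EG} is to minimize, over feasible laws,
\[
\sum_{\mathbf x}P(\mathbf x)U(\mathbf x)+\beta^{-1}\D(P\|Q)=\beta^{-1}\D(P\|Qe^{-\beta U}).
\]
Costs incurred after absorption depend only on $Y$. They contribute a constant and can be dropped. The measure $Qe^{-\beta U}$ then has the form \eqref{eq:prior}, with the entries of $A_\tau$ and $B_\tau$ multiplied by $e^{-\beta U_\tau}$. Since we never assumed the prior to be normalized, Theorem~\ref{thm:main} applies. For feasible data the solution is thus unique and Markov, which is \cite[Thm.~6.1]{EG}.

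\section{Example}\label{sec:example}

We return to the game of Section~\ref{sec:martingale}, with the three-round data of \cite{EG}:
\[
\hat\nu^{\rm ruin}=(1/8,\ 1/5,\ 1/16),\qquad \hat\nu^{\rm win}=(1/8,\ 1/16,\ 1/16).
\]
For $w>0$, take $\Lambda_3(5)=w$, $\Lambda_2(0)=2(w+5)$ and $\Lambda_1(5)=(w+3)/4$, and let the other three entries be $1$. Then \eqref{eq:back} gives
\[
h_0=\big(1,\ \ 5(w+5)/8,\ \ 1,\ \ (w+3)/4\big).
\]
Five of the six constraints hold for every $w$. The remaining one, on wins in the third round, reads
\[
\frac{w}{5(w+5)}+\frac{w}{2(w+3)}=\frac14,
\]
and is solved by $w=(2\sqrt{199}-11)/9$. By Theorem~\ref{thm:main}(i), the resulting law is optimal. Formula \eqref{eq:kernel} gives
\[
B^\Lambda_2(1,0)=\frac{2w+10}{2w+11}\approx0.933,\qquad B^\Lambda_3(4,5)=\frac{w}{w+1}\approx0.657,
\]
in agreement with the numerical values in \cite{EG}.

\section{Concluding Remarks}\label{sec:conclusions}

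The proof is short because \eqref{eq:identity} holds for every weight, whether or not it matches the data. The same identity therefore bounds the progress of the iteration and certifies its limit. The compactness and closedness arguments rely on the graph and the horizon being finite, and we make no claim about the diffusion setting of \cite{EMG}.

\end{document}
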